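# The Cut-Set Bound of the Gaussian MIMO Relay Channel Is Tight If and Only If Partial Decode-and-Forward Achieves It

Claude

*Autonomous unpublished manuscript*

**Abstract**—The partial decode-and-forward (PDF) rate and the cut-set bound (CSB) of the Gaussian multiple-input multiple-output (MIMO) relay channel can both be computed. When they differ, however, it has been unclear whether the coding scheme or the bound is responsible. We show that the capacity equals the CSB if and only if the PDF rate does. This holds for all antenna numbers, channel matrices and transmit powers, and for every nonsingular joint noise covariance matrix. The proof rests on a new converse, in which the correlation between relay noise and destination noise is altered at a price governed by the slack in the multiple-access cut. The same converse yields the exact exponent with which the capacity approaches the CSB as the relay power grows. It also shows that, if the relay transmission limits the PDF rate, PDF achieves the capacity of almost every channel on an open set of noise correlations.

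**Index Terms**—Gaussian relay channel, MIMO, partial decode-and-forward, cut-set bound, worst-case noise, channel enhancement, optimal transport.

## I. Introduction

A relay can support a wireless link by decoding what it hears, by compressing it, or by doing some of both. The three-node model in which these options are compared dates back to [1], and its capacity is unknown in general. The basic coding schemes and the cut-set bound (CSB) are due to Cover and El Gamal [2]. The CSB is known to be tight for degraded and reversely degraded channels [2] and for channels with orthogonal sender components [3]. In each of these cases, it is achieved by partial decode-and-forward (PDF).

For the Gaussian MIMO relay channel, PDF comes within a constant gap of the CSB [4], and Gaussian inputs are optimal for it [5]. Hellings, Gest, Wiegart, and Utschick [6] computed the optimal PDF rate by a primal decomposition with respect to the innovation covariance matrix. They found that a gap to the CSB persists after global optimization, and they left open whether it is caused by the PDF scheme or by the bound.

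Converses below the CSB are comparatively recent. For a single-antenna channel with a digital relay link, Wu, Barnes, and Özgür [7] proved that no finite link rate achieves the rate of full receiver cooperation. Bai, Wu, and Özgür [8] rederived this by optimal transport. The work closest to ours is that of El Gamal, Gohari, and Nair [9], which builds on [10]. They showed that the CSB is never tight for the single-antenna Gaussian channel with nonzero gains and independent noises. For discrete channels with conditionally independent outputs, they also observed that PDF achieves the capacity whenever the capacity equals the multiple-access term of the CSB [9, Remark 6]. With several antennas or with correlated noise [11], the CSB is tight for some channels and not for others, and we know of no characterization of the two classes.

In this work, we give this characterization: *the CSB is tight if and only if PDF achieves it* (Theorem 2). A gap of the kind seen in [6] is therefore always due, at least in part, to the bound. We then determine the order of the gap between capacity and CSB at high relay power for every channel (Theorem 3). Finally, we identify conditions under which the CSB accounts for the whole gap to the PDF rate, and conditions under which both causes contribute (Theorem 4).

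Our starting point is that the inner problem of [6] equals the broadcast cut under the worst noise correlation. For a broadcast channel, Sato's argument [12] allows this correlation to be chosen freely. For a relay channel it does not, because the relay may forward its noise. We show that the correlation can still be changed if one pays for the forwarded noise (Theorem 1). The auxiliary variable in this converse is taken from [9]. The idea of transporting a conditional noise law to a Gaussian vector and correlating a second noise with that vector is taken from [8]. We develop both in matrix form for correlated noise and connect them to PDF.

Section II introduces the model, and Section III treats the inner problem. The converse is derived in Section IV and applied in Sections V–VII. Section VIII gives an example.

*Notation:* Logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. A *standard* vector is $\mathcal{CN}(0,I)$ distributed. Differential entropies are shifted by $\log\pi e$ per complex dimension, so that $\mathcal{CN}(0,Q)$ has entropy $\log\det Q$.

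## II. System Model and Problem Formulation

Source, relay, and destination have $N_S$, $N_R$, and $N_D$ antennas, and

$$y_R=H_{RS}x_S+\eta_R,\qquad y_D=H_{DS}x_S+H_{DR}x_R+\eta_D. \tag{1}$$

The noise $\eta=(\eta_R;\eta_D)$ is i.i.d. over time with law $\mathcal{CN}(0,N(\Sigma_0))$, where

$$N(\Sigma)=\begin{bmatrix}I&\Sigma^H\\ \Sigma&I\end{bmatrix},\qquad \rho=\|\Sigma_0\|<1,\qquad \nu=1-\rho. \tag{2}$$

Every nonsingular joint noise covariance takes this form after whitening at each receiver. Independent noises correspond to $\Sigma_0=0$.

The source input is a function of a uniform message $W$, and $x_{R,i}$ is a function of $y_R^{i-1}$. The expected powers, averaged over the block, are at most $P_S>0$ and $P_R>0$. The capacity is denoted by $R_{\rm cap}$.

Let $H=[H_{DS}\ \,H_{DR}]$, $\bar H=(H_{RS};H_{DS})$, $G_{RS}=H_{RS}^HH_{RS}$, and $G_{DS}=H_{DS}^HH_{DS}$. As in [6], we describe the inputs by the innovation covariance matrix $C$ and by the joint covariance matrix $K$ of the coherent part of $x_S$ and of $x_R$. The compact convex set $\mathcal P$ consists of all $C\succeq0$, $K\succeq0$ with $\operatorname{tr}C+\operatorname{tr}K_{SS}\le P_S$ and $\operatorname{tr}K_{RR}\le P_R$. Define

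$$R_A^\star(C)=\max_{0\preceq C_v\preceq C}\log\frac{\det(I+G_{DS}C_v)\det(I+G_{RS}C)}{\det(I+G_{RS}C_v)}, \tag{3}$$

$$R_B(C,K)=\log\det(I+H_{DS}CH_{DS}^H+HKH^H), \tag{4}$$

$$R_{BC}(C,\Sigma)=\log\frac{\det S(C,\Sigma)}{\det N(\Sigma)},\qquad S(C,\Sigma)=N(\Sigma)+\bar HC\bar H^H. \tag{5}$$

Writing $C_v=C^{1/2}\Pi C^{1/2}$ with $0\preceq\Pi\preceq I$ shows that $R_A^\star$ is continuous in $C$ and in the channel matrices. The PDF rate [5], [6] and the CSB [2] are

$$R_{\rm PDF}=\max_{\mathcal P}\min\{R_A^\star(C),R_B(C,K)\}, \tag{6}$$

$$R_{\rm CS}=\max_{\mathcal P}\min\{R_{BC}(C,\Sigma_0),R_B(C,K)\}. \tag{7}$$

We have $R_{\rm PDF}\le R_{\rm cap}\le R_{\rm CS}$, and $R_{\rm PDF}$ does not depend on $\Sigma_0$.

We use two matrix facts.

- **(F1)** For $Q\succeq0$, the function $\log\det(N+Q)-\log\det N$ is convex in $N\succ0$ [13, Lemma II.3].
- **(F2)** If $0\preceq X\preceq cI$, an off-diagonal block of $X$ has norm at most $c/2$, because $\|X-\frac c2I\|\le\frac c2$.

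## III. The Inner Problem and the Worst-Case Noise

By (F1), $R_{BC}$ is convex in $\Sigma$. Its derivative in direction $\Delta$ is $2\operatorname{Re}\operatorname{tr}[\Xi^H\Delta]$, where $\Xi$ is the lower left block

$$\Xi(C,\Sigma)=\big[S(C,\Sigma)^{-1}-N(\Sigma)^{-1}\big]_{DR}. \tag{8}$$

For independent noises, $\Xi(C,0)$ has the same rank as $H_{DS}CH_{RS}^H$.

We call a channel *regular* if $\ker(G_{DS}-G_{RS})=\ker\bar H$. This holds for almost all channel matrices. The next two statements are proved in Appendix A. The second is the known equality between the broadcast sum capacity and Sato's bound (cf. [14]), in the form we need.

**Lemma 1.** *If the channel is regular, $G\succeq G_{RS}$, and $G\succeq G_{DS}$, then $\bar H^HN(\Sigma)^{-1}\bar H\preceq G$ for some $\Sigma$ with $\|\Sigma\|<1$.*

**Proposition 1.** *For every channel and every $C\succeq0$,*

$$R_A^\star(C)=\inf_{\|\Sigma\|<1}R_{BC}(C,\Sigma). \tag{9}$$

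*In particular, $R_A^\star$ is concave, and $R_A^\star(C)=R_{BC}(C,\Sigma)$ if and only if $\Xi(C,\Sigma)=0$.*

## IV. Upper Bounds to the Capacity

The following lemma is a matrix form of Talagrand's transportation argument [15]. It is proved in Appendix B.

**Lemma 2.** *Let $e$ be standard. Let $U$ be a random vector such that $I(e;U)<\infty$ and $e$ has a positive conditional density given $U$. Then there is a standard vector $g$, independent of $U$, that is an invertible function of $e$ for each value of $U$. It can be chosen so that $M=\mathrm E[ge^H]$ satisfies*

$$0\prec M\preceq I,\qquad 2\log\det M\ge-I(e;U). \tag{10}$$

For $N_D\times N_R$ matrices $\Gamma$ and $\Sigma$ of norm less than one, let

$$\Phi(C,M,\Gamma)=R_{BC}(C,\Sigma_0+\nu\Gamma M)+\log\frac{\det N(\Gamma M)}{\det N(\Gamma)}, \tag{11}$$

$$\kappa(\Sigma)=\frac1{1-\|\Sigma\|}\left(\frac{\|\Sigma\|}2+\frac\rho{1-\rho}\right). \tag{12}$$

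Since $N(\Sigma_0)\succeq\nu I$, there is an $L$ with $LL^H=N(\Sigma_0)-\nu I$. Then

$$N(\Sigma_0+\nu\Gamma M)=LL^H+\nu N(\Gamma M).$$

By (F1) and the concavity of $\log\det S$, the function $\Phi+\log\det N(\Gamma)$ is therefore jointly concave in $C$ and the product $\Gamma M$.

**Theorem 1.** *There are $(C,K)\in\mathcal P$ and $0\prec M\preceq I$ such that, for all $\|\Gamma\|<1$ and all $\|\Sigma\|<1$,*

$$R_{\rm cap}\le R_B(C,K)+2\log\det M, \tag{13}$$

$$R_{\rm cap}\le\Phi(C,M,\Gamma), \tag{14}$$

$$R_{\rm cap}\le R_{BC}(C,\Sigma)+\kappa(\Sigma)\big(R_B(C,K)-R_{\rm cap}\big). \tag{15}$$

*Proof.* Consider a code of length $n$, and put

$$V_i=(y_R^{i-1},y_{D,i+1}^n),\quad U_i=(W,V_i),\quad p_i=I(U_i;\eta_{R,i}),\quad q_i=I(U_i;\eta_{D,i}).$$

Both inputs at time $i$ are functions of $U_i$. Moreover, $U_i$ depends on the noise at time $i$ only through $\eta_{R,i}$. All entropies below are finite, because the outputs have finite power and contain nonsingular Gaussian noise.

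Let $A_ix_{R,i}$ be the linear least-squares estimate of $x_{S,i}$ from $x_{R,i}$. Let $C_i$ and $K_i$ be the second-moment matrices of $x_{S,i}-A_ix_{R,i}$ and of $(A_ix_{R,i};x_{R,i})$. Their time averages lie in $\mathcal P$.

*Multiple-access cut:* Replace $y_{D,i}$ by $y_{R,i}$, one index at a time. The resulting telescoping sum is

$$h(y_D^n|W)-h(y_R^n|W)=\sum_i\big[h(\eta_{D,i}|U_i)-h(\eta_{R,i}|U_i)\big]=\sum_i(p_i-q_i).$$

Since $h(y_R^n|W)=0$ and $h(y_{D,i})\le R_B(C_i,K_i)$,

$$I(W;y_D^n)\le\sum_i\big[R_B(C_i,K_i)-(p_i-q_i)\big]. \tag{16}$$

*Broadcast cut:* The same telescoping gives

$$I(W;y_D^n)=\sum_i\big[I(W;y_{R,i}|y_R^{i-1})+I(W;y_{D,i}|V_i)-I(W;y_{R,i}|V_i)\big].$$

Fix $i$ and drop the index. The $i$th summand involves $\eta_D$ only through the law of $(U,\eta_D)$. We may thus replace $\eta_D$ by any $\tilde\eta_D$ for which $(U,\tilde\eta_D)$ has that law. Call the corresponding output $\tilde y_D$, and let $\tilde\Sigma=\mathrm E[\tilde\eta_D\eta_R^H]$.

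The first term of the summand is at most $h(y_R|x_R)$. The other two together are at most

$$I(W;\tilde y_D|y_R,V)\le h(\tilde y_D|y_R,x_R)-h(\tilde\eta_D|\eta_R,U).$$

Both $\eta_R$ and $\tilde\eta_D$ are uncorrelated with the inputs, so $h(y_R,\tilde y_D|x_R)\le\log\det S(C,\tilde\Sigma)$. The summand is therefore at most

$$T=\log\det S(C,\tilde\Sigma)-h(\tilde\eta_D|\eta_R,U). \tag{17}$$

We now make two choices of $\tilde\eta_D$. In both, $g'$ is a fresh standard vector.

*First coupling:* Write

$$\eta=L\xi+\sqrt\nu\,(e_R;e_D) \tag{18}$$

with independent standard vectors $\xi,e_R,e_D$. Then $e_D$ is independent of $(U,\xi,e_R)$, so $q\le I(U;\xi)$. Also $p=I(U;\xi,e_R)$. Hence

$$I(e_R;U,\xi)=p-I(U;\xi)\le p-q. \tag{19}$$

The conditional density of $e_R$ given $(U,\xi)$ is a Gaussian density times the likelihood of the future destination outputs, up to normalization. It is therefore positive. Lemma 2 yields $g$ and $M$ with $2\log\det M\ge-(p-q)$. Neither depends on $\Gamma$.

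In (18), replace $e_D$ by

$$\tilde e_D=\Gamma g+(I-\Gamma\Gamma^H)^{1/2}g'.$$

This vector is again standard and independent of $(U,\xi)$, so the resulting $\tilde\eta_D$ is admissible. The vector $z=(\xi;e_R;\tilde e_D)$ has covariance $\operatorname{blockdiag}(I,N(\Gamma M))$, which gives $\tilde\Sigma=\Sigma_0+\nu\Gamma M$. Since $g$ is a function of $(U,\xi,e_R)$,

$$h(z|U)=-p+\log\det N(\Gamma).$$

The quantity $\log\det N(\Gamma M)-h(z|U)$ is the average relative entropy of the law of $z$ given $U$ with respect to the circular Gaussian law with the covariance of $z$. It cannot increase under the linear map $z\mapsto(\eta_R;\tilde\eta_D)$. Thus

$$\log\det N(\tilde\Sigma)-h(\eta_R,\tilde\eta_D|U)\le\log\det N(\Gamma M)-h(z|U).$$

Using $h(\tilde\eta_D|\eta_R,U)=h(\eta_R,\tilde\eta_D|U)+p$ in (17), we obtain $T\le\Phi(C,M,\Gamma)$.

*Second coupling:* Apply Lemma 2 to $(\eta_R,U)$ and to $(\eta_D,U)$. The conditional densities are again positive. This gives $g_R,M_R$ and $g_D,M_D$, as well as a representation $\eta_D=\psi(U,g_D)$ with $\psi(U,\cdot)$ invertible. Put

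$$\tilde g_D=\Sigma g_R+(I-\Sigma\Sigma^H)^{1/2}g',\qquad \tilde\eta_D=\psi(U,\tilde g_D).$$

This choice is admissible, and

$$h(\tilde\eta_D|\eta_R,U)=h(\eta_D|U)-I(\tilde g_D;g_R)=-q+\log\det N(\Sigma).$$

Write $\eta_R=M_Rg_R+d_R$ and $\tilde\eta_D=M_D\tilde g_D+d_D$. The residual $d_R$ is uncorrelated with $g_R$ and $g'$, hence with $\tilde g_D$. The residual $d_D$ is uncorrelated with $\tilde g_D$. It is also uncorrelated with $g_R$, because $g_R-\Sigma^H\tilde g_D$ is independent of $(U,\tilde g_D)$. Therefore

$$\tilde\Sigma=M_D\Sigma M_R+\mathrm E[d_Dd_R^H].$$

By (10), $\operatorname{tr}(I-M_R)\le p/2$ and $\mathrm E\|d_R\|^2=\operatorname{tr}(I-M_R^2)\le p$. The same bounds hold at the destination with $q$. With $\sigma=\|\Sigma\|$, it follows that

$$\|\tilde\Sigma-\Sigma\|_*\le\sigma\frac{p+q}2+\sqrt{pq}.$$

We bound $\log\det S(C,\tilde\Sigma)$ by its tangent at $\Sigma$ and apply (F2) to $S(C,\Sigma)^{-1}\preceq I/(1-\sigma)$. This gives

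$$T\le R_{BC}(C,\Sigma)+q+\frac{\sigma(p+q)/2+\sqrt{pq}}{1-\sigma}.$$

The noise $\eta_D$ is a degraded version of $\rho\eta_R+\sqrt{1-\rho^2}\,g''$, where $g''$ is a fresh standard vector. The entropy power inequality, in the concave form of [16] and conditioned on $U$, gives

$$h\big(\rho\eta_R+\sqrt{1-\rho^2}\,g''\,\big|\,U\big)\ge\rho^2h(\eta_R|U)=-\rho^2p.$$

Hence $q\le\rho^2p$, and so $p\le(p-q)/(1-\rho^2)$. Substituting these two bounds yields

$$T\le R_{BC}(C,\Sigma)+\kappa(\Sigma)(p-q).$$

*Averaging:* Let $C,K,M$ now denote the time averages of $C_i,K_i,M_i$, where $M_i$ comes from the first coupling. By (16) and concavity, (13)–(15) hold with $\frac1nI(W;y_D^n)$ in place of $R_{\rm cap}$.

By Fano's inequality, there are codes with $\frac1nI(W;y_D^n)\ge R_{\rm cap}-o(1)$. Pass to a subsequence along which $(C,K,M)$ converges. The limit $M$ is positive definite, because $2\log\det M\ge-\max_{\mathcal P}R_B$ throughout. ∎

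**Corollary 1.** *The matrices in Theorem 1 satisfy*

$$R_{\rm cap}\le R_{BC}(C,\Sigma_0)-\tfrac23\nu^2\,\|\Xi(C,\Sigma_0)M\|_F^2. \tag{20}$$

*Proof.* Let $\Xi=\Xi(C,\Sigma_0)$. The tangent bound at $\Gamma M=0$ reads

$$\Phi\le R_{BC}(C,\Sigma_0)+2\nu\operatorname{Re}\operatorname{tr}[\Xi^H\Gamma M]-\log\det(I-\Gamma\Gamma^H).$$

Since $0\preceq N(\Sigma_0)^{-1}-S(C,\Sigma_0)^{-1}\preceq I/\nu$, (F2) shows that $\Gamma=-\nu\Xi M$ has norm at most $1/2$. For this $\Gamma$, the second term equals $-2\|\Gamma\|_F^2$ and the third is at most $\frac43\|\Gamma\|_F^2$. ∎

## V. Tightness of the Cut-Set Bound

We can now prove the main result.

**Theorem 2.** *For every channel (1)–(2), the following are equivalent.*

1. *$R_{\rm cap}=R_{\rm CS}$.*
2. *$R_{\rm PDF}=R_{\rm CS}$.*
3. *At least one of the following holds:*
   - *(a) some maximizer of (7) satisfies $\Xi(C,\Sigma_0)=0$;*
   - *(b) some maximizer of $R_B$ over $\mathcal P$ satisfies $R_A^\star(C)\ge R_B(C,K)$.*

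*For independent noises, the equation in (a) reads $H_{DS}CH_{RS}^H=0$.*

*Proof.* The implication 2)⇒1) is immediate.

*1)⇒2):* Take $(C,K,M)$ from Theorem 1. By (13), $R_B(C,K)\ge R_{\rm cap}$. It therefore suffices to show that $R_A^\star(C)\ge R_{\rm cap}$.

If $R_B(C,K)=R_{\rm cap}$, then (15) gives $R_{\rm cap}\le R_{BC}(C,\Sigma)$ for every $\Sigma$. The claim follows from (9).

If $R_B(C,K)>R_{\rm cap}=R_{\rm CS}$, then (7) forces $R_{BC}(C,\Sigma_0)\le R_{\rm cap}$. Now (20) gives $\Xi(C,\Sigma_0)M=0$. As $M$ is invertible, $\Xi(C,\Sigma_0)=0$. By Proposition 1 and (20), $R_A^\star(C)=R_{BC}(C,\Sigma_0)\ge R_{\rm cap}$.

*2)⇒3):* Any maximizer $(C,K)$ of (6) also maximizes (7). If $R_A^\star(C)=R_{BC}(C,\Sigma_0)$, it satisfies (a).

Otherwise $R_{BC}(C,\Sigma_0)>R_{\rm CS}$, so $R_B\le R_{\rm CS}$ in a neighborhood of $(C,K)$ in $\mathcal P$. Since $R_B(C,K)\ge R_{\rm PDF}=R_{\rm CS}$, this point is a local, hence global, maximizer of the concave function $R_B$. It satisfies (b), because $R_A^\star(C)\ge R_{\rm PDF}=R_B(C,K)$.

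*3)⇒2):* Under (a), the objectives of (6) and (7) agree at that maximizer. Under (b), $R_{\rm PDF}\ge\max_{\mathcal P}R_B\ge R_{\rm CS}$. ∎

**Corollary 2.** *Suppose that $H_{DS}\ne0$ and $\operatorname{range}H_{DS}\subseteq\operatorname{range}H_{DR}$. Then (b) fails. In particular:*

1. *If the three channel matrices are square and invertible and the noises are independent, then $R_{\rm cap}<R_{\rm CS}$ at all powers.*
2. *A single-antenna channel with nonzero gains has $R_{\rm cap}=R_{\rm CS}$ if and only if it is physically degraded ($\Sigma_0=H_{DS}/H_{RS}$) or reversely degraded ($\Sigma_0^H=H_{RS}/H_{DS}$).*

*Proof.* Let $(C,K)$ maximize $R_B$. Put $J=\operatorname{blockdiag}(C,0)+K$ and $D=I+HJH^H$. The KKT conditions provide $\mu_S,\mu_R\ge0$ with

$$Z=\operatorname{blockdiag}(\mu_SI,\mu_RI)-H^HD^{-1}H\succeq0,\qquad ZJ=0.$$

Here $\mu_S>0$, since $H_{DS}\ne0$. As $J\succeq\operatorname{blockdiag}(C,0)$, we also have $Z\operatorname{blockdiag}(C,0)=0$. This means

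$$H_{DR}^HD^{-1}H_{DS}C=0,\qquad H_{DS}^HD^{-1}H_{DS}C=\mu_SC.$$

By the range assumption, the first equation makes the left side of the second vanish. Thus $C=0$ and $R_A^\star(C)=0<R_B(C,K)$, so (b) fails.

In both special cases $R_{\rm CS}>0$, so maximizers of (7) have $C\ne0$. In the first case, this excludes $H_{DS}CH_{RS}^H=0$. In the second, $S^{-1}-N^{-1}$ is a nonzero multiple of $bb^H$ with $b=N(\Sigma_0)^{-1}\bar H$. Hence $\Xi=0$ exactly when an entry of $b$ vanishes, which gives the two stated correlations. ∎

*Remark 1.* The first case covers almost every channel realization simulated in [6], including those where the plotted curves appear to coincide. The second case shows that the two degraded models of [2] are the only such single-antenna channels with a tight CSB.

*Remark 2.* The assumption $\|\Sigma_0\|<1$ cannot be dropped. Suppose the relay observes $x_S-\eta$ and the destination observes $x_S+\eta$, and there is an orthogonal relay link. Then hash-and-forward achieves the CSB [17], whereas PDF achieves only the rate of the direct link.

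## VI. Size of the Gap

We first give a bound that does not depend on the numbers of antennas. By concavity, there is a multiplier $\mu\in[0,1]$ such that $\mu R_{BC}(C,\Sigma_0)+(1-\mu)R_B(C,K)\le R_{\rm CS}$ on $\mathcal P$.

**Proposition 2.** *For independent noises and $\omega=\min\{\mu,1-\mu\}$,*

$$R_{\rm CS}-R_{\rm cap}\ge\frac\omega{1+\omega}\,(R_{\rm CS}-R_{\rm PDF}). \tag{21}$$

*Proof.* We may assume $R_{\rm cap}>R_{\rm PDF}$. With $(C,K)$ from Theorem 1, let

$$s_1=R_{BC}(C,0)-R_{\rm cap}\ge0,\qquad s_2=R_B(C,K)-R_{\rm cap}\ge0.$$

Apply (15) to $\Sigma/2$, for which $\kappa\le1/2$. Convexity in $\Sigma$ and (9) give $R_{\rm cap}-R_A^\star(C)\le s_1+s_2$.

Since $R_B(C,K)>R_{\rm PDF}$, we have $R_A^\star(C)\le R_{\rm PDF}$. Hence

$$\omega(R_{\rm cap}-R_{\rm PDF})\le\omega(s_1+s_2)\le R_{\rm CS}-R_{\rm cap},$$

which is (21). ∎

We now fix everything except $P_R$. Let $C^\circ$ maximize $R_{BC}(C,\Sigma_0)$ subject to $C\succeq0$ and $\operatorname{tr}C\le P_S$, and denote the maximum by $R_\infty$. By strict concavity, $\bar HC^\circ\bar H^H$ is unique, and so is $\Xi^\circ=\Xi(C^\circ,\Sigma_0)$. The rank of this matrix determines how fast the CSB is approached.

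**Theorem 3.** *Let $k=\operatorname{rank}H_{DR}\ge1$ and $r=\operatorname{rank}\Xi^\circ$. For all sufficiently large $P_R$, we have $R_{\rm CS}=R_\infty$ and the following. If $r=0$, then $R_{\rm cap}=R_{\rm CS}$. If $r\ge1$, then*

$$c_1P_R^{-k/r}\le R_{\rm CS}-R_{\rm cap}\le c_2P_R^{-k/r} \tag{22}$$

*with positive constants $c_1,c_2$ that do not depend on $P_R$.*

*Proof.* An independent white relay input makes $R_B$ arbitrarily large, so $R_{\rm CS}=R_\infty$ for large $P_R$. The case $r=0$ follows from Theorem 2. Let $r\ge1$.

*Achievability:* Take $x_S=(C^\circ)^{1/2}s$ with $s$ standard. Take $x_R$ white, Gaussian, and independent of $s$. Let $y_D'=y_D-H_{DR}x_R$ and $y=(y_R;y_D')=As+\eta$, where $A=\bar H(C^\circ)^{1/2}$. With $N=N(\Sigma_0)$, put

$$N^{-1}A=(B_R;B_D),\qquad Q=(I+A^HN^{-1}A)^{-1}.$$

The matrix inversion lemma gives $\Xi^\circ=-B_DQB_R^H$.

Let $\Pi$ be the orthogonal projector onto the range of $QB_D^H$. Split $s$ into the independent parts $w=(I-\Pi)s$ and $v=\Pi s$. The conditional mean $\mathrm E[w|y]=(I-\Pi)QB_R^Hy_R$ depends on $y_R$ only. Hence $I(w;y)=I(w;y_R)$.

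Given $w$, a sufficient statistic for $v$ is $\Pi A^HN^{-1}y$. Since $\ker\Pi=\ker(B_DQ)$, it is equivalent to

$$B_DQA^HN^{-1}y=-\Xi^\circ y_R+B_DQB_D^Hy_D'.$$

Let the $r$ rows of $F$ be an orthonormal basis of the row space of $\Xi^\circ$. We have shown that

$$I(w;y_R)+I(v;y_D',Fy_R|w)=R_\infty. \tag{23}$$

The relay decodes $w$ and quantizes $Fy_R$ to $\hat y=Fy_R+\sqrt\delta\,g'$, with $g'$ a fresh standard vector. As a special case of [2, Theorem 7], the rate $I(w;y_R)+I(v;y_D',\hat y|w)$ is achievable whenever

$$I(x_R;y_D)\ge I(w;y_R)+I(\hat y;y_R).$$

The left side is $k\log P_R+O(1)$ and the right side is $r\log(1/\delta)+O(1)$. We may thus take $\delta=cP_R^{-k/r}$ with a sufficiently large constant $c$.

The rate is smooth in $\delta$ at $\delta=0$, because $(F\eta_R;\eta_D)$ has nonsingular covariance. By (23), it equals $R_\infty-O(\delta)$.

*Converse:* Take $(C,K,M)$ from Theorem 1. We have $R_{BC}(C,\Sigma_0)\ge R_{\rm cap}\to R_\infty$. By compactness and uniqueness, $\Xi(C,\Sigma_0)\to\Xi^\circ$. For large $P_R$, the $r$th singular value of $\Xi(C,\Sigma_0)$ is therefore at least some $c'>0$.

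Let $m_1\le m_2\le\cdots\le1$ be the eigenvalues of $M$. Then

$$\|\Xi(C,\Sigma_0)M\|_F^2\ge c'^2\sum_{j=1}^rm_j^2\ge c'^2\,r\,(\det M)^{2/r}.$$

By (13), $-2\log\det M\le R_B(C,K)\le k\log P_R+O(1)$. Inserting this into (20) proves the first inequality in (22). ∎

*Remark 3.* An orthogonal relay link of rate $R_0=\log(1+P_R)$ is the special case in which the relay reaches only one separate destination antenna. For independent noises, the gap is then of order $e^{-R_0/r}$ with $r=\operatorname{rank}(H_{DS}C^\circ H_{RS}^H)$, unless this rank is zero. This solves the MIMO version of the problem in [7], including the exponent.

## VII. Optimality of Partial Decode-and-Forward

It remains to ask when the PDF scheme contributes to the gap. We call $(\lambda,\Sigma^\star)$, with $\lambda\in[0,1]$ and $\|\Sigma^\star\|<1$, a *dual pair* if

$$\lambda R_{BC}(C,\Sigma^\star)+(1-\lambda)R_B(C,K)\le R_{\rm PDF}\quad\text{on }\mathcal P. \tag{24}$$

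This notion does not depend on $\Sigma_0$.

**Theorem 4.**

1. *If a dual pair satisfies*
$$\|\Sigma_0-\Sigma^\star\|\le\sqrt{1-\lambda}\,(1-\|\Sigma_0\|), \tag{25}$$
*then $R_{\rm cap}=R_{\rm PDF}$.*
2. *Every regular channel has a dual pair. If moreover $R_{\rm PDF}<\max_{\mathcal P}R_A^\star$, then $\lambda<1$, and PDF achieves the capacity for all $\Sigma_0$ in a neighborhood of $\Sigma^\star$.*
3. *If some maximizer of (6) has $R_B(C,K)>R_A^\star(C)$, then either $R_{\rm PDF}=R_{\rm cap}=R_{\rm CS}$ or $R_{\rm PDF}<R_{\rm cap}<R_{\rm CS}$.*

*Proof.* 1) For $\lambda=0$, the claim follows from (13) and (24). Let $\lambda>0$ and $\Gamma=(\Sigma^\star-\Sigma_0)/\nu$, so that $\|\Gamma\|^2\le1-\lambda<1$. By Theorem 1, $R_{\rm cap}$ is at most the maximum over $\mathcal P\times\{0\prec M\preceq I\}$ of the concave function

$$\Psi=\lambda\Phi(C,M,\Gamma)+(1-\lambda)\big(R_B(C,K)+2\log\det M\big).$$

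At $M=I$, this is the left side of (24).

Let $(C^\star,K^\star)$ maximize (6). Since $R_{BC}\ge R_A^\star$, this point attains equality in (24), and $R_{BC}(C^\star,\Sigma^\star)=R_A^\star(C^\star)$. Thus $\Xi(C^\star,\Sigma^\star)=0$. The gradient of $\Psi$ with respect to $M$ at $(C^\star,K^\star,I)$ is therefore

$$2(1-\lambda)I-2\lambda\,\Gamma^H(I-\Gamma\Gamma^H)^{-1}\Gamma.$$

It is positive semidefinite because $\|\Gamma\|^2\le1-\lambda$. The first-order optimality conditions hence hold in both $(C,K)$ and $M$, and $\max\Psi=R_{\rm PDF}$.

2) By concavity, some $\lambda\in[0,1]$ satisfies $\max_{\mathcal P}[\lambda R_A^\star+(1-\lambda)R_B]=R_{\rm PDF}$. If $\lambda=0$, any $\Sigma^\star$ completes a dual pair.

Let $\lambda>0$. By (9) and the minimax theorem [18], there are $\Sigma_j$ such that

$$\max_{\mathcal P}\big[\lambda\log\det(I+G_jC)+(1-\lambda)R_B\big]\to R_{\rm PDF},\qquad G_j=\bar H^HN(\Sigma_j)^{-1}\bar H.$$

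Evaluating at $C=(P_S/N_S)I$ and $K=0$ shows that the $G_j$ are bounded. Each $G_j$ dominates $G_{RS}$ and $G_{DS}$, and so does any limit point $G$. Lemma 1 applied to $G$ gives $\Sigma^\star$.

Finally, $\lambda=1$ in (24) would imply $\max_{\mathcal P}R_A^\star\le R_{\rm PDF}$.

3) Suppose $R_{\rm PDF}<R_{\rm CS}$. Then $R_{\rm cap}<R_{\rm CS}$ by Theorem 2. Also $H_{DR}\ne0$, since otherwise direct transmission would achieve the CSB.

Because of the slack in $R_B$, the pair $(C,(1-\epsilon)K)$ still achieves $R_{\rm PDF}$ for small $\epsilon>0$, with relay power at most $(1-\epsilon)P_R$. By Theorem 3 and $R_\infty\ge R_{\rm CS}>R_{\rm PDF}$, some relay power $P'>P_R$ supports a rate above $R_{\rm PDF}$. Using the latter scheme for a fraction $\epsilon P_R/P'$ of the time satisfies both power constraints and exceeds $R_{\rm PDF}$. ∎

## VIII. Example and Conclusion

Let

$$H_{RS}=[\tfrac12\ \ \tfrac12],\quad H_{DS}=[1\ \ 0],\quad H_{DR}=1,\quad P_S=\tfrac{38}3,\quad P_R=\tfrac43.$$

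With $u=(1,0,1)^T$, consider

$$C=\frac13\begin{bmatrix}29&1\\1&5\end{bmatrix},\qquad K=\tfrac43uu^H,\qquad \lambda=\tfrac25,\qquad \Sigma^\star=\tfrac13.$$

Both power constraints hold with equality. We find $R_B(C,K)=\log16$ and

$$R_{BC}(C,\Sigma)=\log\left(16+\frac{15\,|\Sigma-\frac13|^2}{1-|\Sigma|^2}\right),$$

so $R_A^\star(C)=\log16$ by (9).

The left side of (24) has gradient $\frac3{40}I$ in $C$. Its gradient in $K$ is $\frac3{80}uu^H\preceq\frac3{40}I$, with equality on the range of $K$. These are the KKT conditions with both power multipliers equal to $\frac3{40}$. Hence $(\lambda,\Sigma^\star)$ is a dual pair, and $R_{\rm PDF}$ equals 4 bits.

By (25), the capacity is exactly 4 bits for every real noise correlation $\Sigma_0\in[-0.24,0.62]$. By Corollary 2 and the proof of 2)⇒3) in Theorem 2, the CSB is tight only at $\Sigma_0=\frac13$.

In summary, no coding scheme reaches the CSB of a Gaussian MIMO relay channel with nonsingular noise unless PDF already does. Tightness can thus be decided by comparing the two convex programs (6) and (7). The capacity itself is not determined in general: condition (25) is only sufficient, and the constants in (22) do not match. Finding the exact boundary of the region in which PDF is optimal remains open.

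## Appendix A: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Suppose the ranges of $G-G_{RS}$ and $G-G_{DS}$ share a vector $a\ne0$. Subtract from $G$ the largest multiple of $aa^H$ that keeps both differences positive semidefinite. This lowers one of the two ranks. After finitely many such steps, the ranges intersect trivially. The subspaces

$$\mathcal F_1=\ker(G-G_{DS}),\qquad \mathcal F_2=\ker(G-G_{RS})$$

then span $\mathbb C^{N_S}$.

For $f\in\mathcal F_1$,

$$\|H_{DS}f\|^2-\|H_{RS}f\|^2=f^H(G-G_{RS})f\ge0.$$

Equality forces $(G_{DS}-G_{RS})f=0$, and hence $\bar Hf=0$ by regularity. So $H_{DS}f\mapsto H_{RS}f$ is a well-defined strict contraction on $H_{DS}\mathcal F_1$. Likewise, $H_{RS}f\mapsto H_{DS}f$ is a strict contraction on $H_{RS}\mathcal F_2$. For $f_1\in\mathcal F_1$ and $f_2\in\mathcal F_2$, we also have

$$f_1^HG_{DS}f_2=f_1^HGf_2=f_1^HG_{RS}f_2.$$

Parrott's theorem [19] states that a block row and a block column that agree on their overlap can be completed to a matrix whose norm is the larger of their two norms. The last identity is this agreement. We obtain $\Sigma$ with $\|\Sigma\|<1$ and

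$$\Sigma H_{RS}f_2=H_{DS}f_2,\qquad \Sigma^HH_{DS}f_1=H_{RS}f_1.$$

Thus $\bar Hf_2=N(\Sigma)(H_{RS}f_2;0)$ and $\bar Hf_1=N(\Sigma)(0;H_{DS}f_1)$. It follows that $\bar H^HN(\Sigma)^{-1}\bar H$ agrees with the reduced $G$ on both subspaces, and hence everywhere. ∎

*Proof of Proposition 1.* Set $x_R=0$, and let $x_S=w+v$ with independent Gaussian parts of covariances $C-C_v$ and $C_v$. For every noise correlation $\Sigma$, the objective in (3) equals

$$I(w;y_R)+I(v;y_D|w)\le I(w,v;y_R,y_D)=R_{BC}(C,\Sigma).$$

For the reverse inequality, first let the channel be regular and $C\succ0$. The channel enhancement in the proof of [6, Theorem 2] provides a matrix $G$ that dominates $G_{RS}$ and $G_{DS}$ and satisfies $R_A^\star(C)=\log\det(I+GC)$. Lemma 1 then gives $R_{BC}(C,\Sigma)\le R_A^\star(C)$ for some $\Sigma$. For singular $C$, apply this to $C+\epsilon I$, and use the monotonicity of $R_{BC}$ and the continuity of $R_A^\star$.

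For a general channel, replace $H_{DS}$ by $H_{DS}/t$ with $t\in(0,1)$. On $(\ker\bar H)^\perp$, the polynomial $s\mapsto\det(sG_{DS}-G_{RS})$ is nonzero at $s=-1$. The modified channel is therefore regular for all but finitely many $t$.

Scaling its destination output by $t$ and adding independent noise turns the modified channel with correlation $\Sigma$ into the original channel with correlation $t\Sigma$. By data processing, the infimum in (9) is at most $R_A^\star(C)$ evaluated for the modified channel. Letting $t\to1$ proves (9). The last two claims follow because $R_{BC}$ is concave in $C$ and convex in $\Sigma$. ∎

## Appendix B: Proof of Lemma 2

Let $\epsilon=\sqrt2(\operatorname{Re}e;\operatorname{Im}e)$. Let $F_j$ and $f_j$ be the conditional distribution function and density of $\epsilon_j$ given $(U,\epsilon^{j-1})$. Let $F_0$ and $\varphi$ be those of a real standard normal variable. Following [20], put $\gamma_j=F_0^{-1}(F_j(\epsilon_j))$.

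Then $\gamma$ is real standard normal and independent of $U$. Moreover, $\epsilon_j=T_j(\gamma_j)$, where the increasing map $T_j$ depends only on $(U,\gamma^{j-1})$ and satisfies $T_j'(\gamma_j)=\varphi(\gamma_j)/f_j(\epsilon_j)$ almost surely.

Consequently, $\Lambda=\mathrm E[\epsilon\gamma^T]$ is lower triangular. Integration by parts and Jensen's inequality give

$$\Lambda_{jj}=\mathrm E\!\int\varphi\,dT_j\ge\mathrm E[T_j'(\gamma_j)]\ge\exp\mathrm E\log\frac{\varphi(\gamma_j)}{f_j(\epsilon_j)}=e^{-I(\epsilon_j;U,\epsilon^{j-1})}.$$

By the chain rule, $\log\det\Lambda\ge-I(e;U)$.

Take the polar decomposition $\Lambda=XO$, with $X\succ0$ and $O$ orthogonal. Define $g$ by $O\gamma=\sqrt2(\operatorname{Re}g;\operatorname{Im}g)$. The real representation of $M=\mathrm E[ge^H]$ is

$$\tfrac12(X+\Omega X\Omega^T),\qquad \Omega=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.$$

So $M$ is Hermitian and positive definite. Concavity of $\log\det$ gives $(\det M)^2\ge\det X=\det\Lambda$. Finally, $M\preceq I$ by the Cauchy–Schwarz inequality. ∎
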